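# An elementary proof of the optimal copy complexity of quantum state cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate cloning turns $N$ copies of an unknown quantum state into a state close to $N+M$ copies. Jeon, Sohn, and Oh, and independently Fanizza, Grinko, Scharnhorst, and Spilecki, showed that fidelity $1-\varepsilon$ on all $d$-dimensional states of rank at most $r$ costs $N=\Theta(Mrd/\varepsilon)$ copies. Both lower bounds decompose the cloner into Schur–Weyl sectors and then induct on the dimension. We give a short proof that does neither. A double commutator, applied to the whole channel, forces part of the output out of the support of the target state. A dimension count and one eigenvalue estimate then supply the factor $r$. We also include a short proof of the known upper bound.

---

*Introduction—* No physical process copies an unknown quantum state exactly [1, 2]. Approximate copying is possible [3], and it improves as more input copies are supplied. The quantitative form of the no-cloning theorem therefore asks how large $N$ must be for a channel $\mathcal T$ to satisfy

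$$
F\big(\rho^{\otimes(N+M)},\mathcal T(\rho^{\otimes N})\big)\ge 1-\varepsilon \tag{1}
$$

for every allowed input $\rho$. Here $F(\tau,\sigma)=\big(\operatorname{Tr}\sqrt{\sqrt\tau\sigma\sqrt\tau}\big)^2$.

Werner solved the pure-state case exactly [4], while the mixed-state case stayed open for a long time [5]. Li, Theil, Harrow, and Chuang [6] obtained a mixed-state cloner by combining Werner's map with random purification [7, 8]. Jeon, Sohn, and Oh [9] and Fanizza, Grinko, Scharnhorst, and Spilecki [10] proved that this construction uses the optimal number of copies up to a constant factor. Fei and Wang [11] later found exact limiting fidelities in a different regime, where $d$ and the ratio of output to input copies are fixed.

Nearly all the work in the theorem of Refs. [9, 10] lies in the lower bound, which both papers derive from the representation theory of the unitary group. In this work, we prove the theorem by direct calculations on $(\mathbb C^d)^{\otimes n}$.

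**Theorem 1.** *Let $d\ge2$, $1\le r\le d$, $M\ge1$, and $0<\varepsilon\le1/16$. Let $N_*$ be the least $N$ for which some channel satisfies Eq. (1) for all $d$-dimensional states of rank at most $r$. Then*

$$
\frac{7-96\varepsilon}{216}\cdot\frac{Mrd}{\varepsilon}\;\le\;N_*\;\le\;\left\lceil\frac{Mrd}{\varepsilon}\right\rceil .
$$

*In particular, $N_*=\Theta(Mrd/\varepsilon)$.*

For $\varepsilon<1/30$, the range treated in Ref. [9], the prefactor exceeds $1/57$. Theorem 1 thus contains the bound $Mrd/(60\varepsilon)$ proved there. As in the earlier proofs, states with a fixed flat spectrum already force the lower bound. Throughout, we write $K=N+M$.

*Optimal pure-state cloning—* We begin with Werner's map [4], which is needed only for the upper bound. Let $S_n$ project onto the symmetric subspace of $(\mathbb C^D)^{\otimes n}$. Its rank is $D_n=\binom{D+n-1}{n}$, and $S_n=D_n\int\phi^{\otimes n}\,d\phi$, where $\phi$ is a Haar-random pure state [12]. Tracing $M$ systems out of $S_K$ therefore gives $(D_K/D_N)S_N$. Hence the completely positive map

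$$
\mathcal T_{\mathrm{Pure}}(X)=\frac{D_N}{D_K}\,S_K\,(X\otimes I^{\otimes M})\,S_K
$$

preserves the trace of operators supported on the symmetric subspace. For a pure state $\psi$ we have $I^{\otimes M}\ge\psi^{\otimes M}$, so

$$
\mathcal T_{\mathrm{Pure}}(\psi^{\otimes N})\ge\frac{D_N}{D_K}\,\psi^{\otimes K},
\qquad
\frac{D_N}{D_K}=\prod_{t=1}^M\Big(1-\frac{D-1}{N+D+t-1}\Big)\ge1-\frac{MD}{N}. \tag{2}
$$

*Lower bound—* We use the hard family of Refs. [9, 10], which is also hard for tomography [13]. Fix $1\le l\le d/2$. The family consists of the states $U\rho U^\dagger$ with $U\in\mathrm U(d)$, where

$$
\rho=P/l,\qquad P=\sum_{i=1}^l|i\rangle\langle i| .
$$

The indices $i,j$ will always lie in $\{1,\dots,l\}$, and $a$ will lie in $\{l+1,\dots,d\}$. We regard basis vectors of $(\mathbb C^d)^{\otimes n}$ as strings and put $\Pi_n=P^{\otimes n}$.

Let $Q_a$ project onto the strings of length $K$ in which $a$ occurs exactly once and all other letters are at most $l$. These projectors describe $d-l$ mutually exclusive errors:

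$$
\sum_{a}Q_a\le I-\Pi_K. \tag{3}
$$

We will show that a good cloner makes each of these errors with probability $\Omega(Ml/N)$.

Let $E_{xy}=\sum_{t=1}^n(|x\rangle\langle y|)_t$ be the operator that changes one letter $y$ into $x$, summed over positions. We use the same symbol for every $n$. These operators satisfy $E_{xy}^\dagger=E_{yx}$ and

$$
[E_{xy},E_{zw}]=\delta_{yz}E_{xw}-\delta_{wx}E_{zy}. \tag{4}
$$

No string in the range of $\Pi_n$ contains $a$. Together with Eq. (4), this gives

$$
E_{xa}\Pi_n=0,\qquad \Pi_nE_{ax}=0,\qquad E_{ia}E_{aj}\Pi_n=E_{ij}\Pi_n. \tag{5}
$$

We need three lemmas. The first is the usual averaging argument [4].

**Lemma 1 (Symmetry reduction).** *If some channel satisfies Eq. (1) for all states $U\rho U^\dagger$, then there is a channel $\mathcal T$ that satisfies Eq. (1) for $\rho$ and obeys*

$$
\mathcal T([E_{xy},X])=[E_{xy},\mathcal T(X)]\qquad\text{for all }x,y,X. \tag{6}
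$$

*Proof.* Given the original channel $\mathcal T_0$, take the Haar average

$$
\mathcal T(X)=\int U^{\dagger\otimes K}\,\mathcal T_0\big(U^{\otimes N}XU^{\dagger\otimes N}\big)\,U^{\otimes K}\,dU .
$$

Fidelity is unitarily invariant and concave in each argument [14], so Eq. (1) is preserved. By construction, $\mathcal T(U^{\otimes N}XU^{\dagger\otimes N})=U^{\otimes K}\mathcal T(X)U^{\dagger\otimes K}$. Differentiating at $U=I$ gives Eq. (6), because anti-Hermitian matrices span all matrices over $\mathbb C$. ∎

The second lemma is the central step. It concerns the positive semidefinite operators

$$
L_{n,a}=\sum_{i}E_{ai}\,\Pi_n\,E_{ia}.
$$

**Lemma 2 (Commutator inequality).** *Let $\mathcal T$ be a channel obeying Eq. (6), and let $\sigma=\mathcal T(\rho^{\otimes N})$. If $W$ is a projector on $(\mathbb C^d)^{\otimes K}$ that commutes with all $E_{xy}$, then for every $a$,*

$$
M\operatorname{Tr}(W\Pi_K\,\sigma)\le\operatorname{Tr}(WL_{K,a}\,\sigma).
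$$

*Proof.* Define $\Delta(X)=\sum_i[E_{ia},[E_{ai},X]]$. This map is self-adjoint for the Hilbert–Schmidt inner product, and it commutes with $\mathcal T$ by Eq. (6). By Eq. (5),

$$
\Delta(\Pi_n)=\sum_i[E_{ia},E_{ai}\Pi_n]=\sum_iE_{ii}\Pi_n-L_{n,a}=n\Pi_n-L_{n,a}. \tag{7}
$$

Take $n=N$ and apply $\mathcal T$. Since $\rho^{\otimes N}=l^{-N}\Pi_N$ and $\mathcal T(L_{N,a})\ge0$, we get $\Delta(\sigma)\le N\sigma$.

Now take $n=K$. The operator $W$ commutes with $\Pi_K$, which is a spectral projector of $\sum_iE_{ii}$. Thus $W\Pi_K\ge0$, and $\Delta(W\Pi_K)=W(K\Pi_K-L_{K,a})$ is Hermitian. It follows that

$$
\operatorname{Tr}\big[W(K\Pi_K-L_{K,a})\,\sigma\big]=\operatorname{Tr}\big[W\Pi_K\,\Delta(\sigma)\big]\le N\operatorname{Tr}(W\Pi_K\,\sigma).
$$

Since $K-N=M$, this is the claim. ∎

For pure states, the choice $W=I$ is enough. When $l=1$ we have $L_{K,a}\le KQ_a$, and summing over $a$ gives $M(d-1)F\le K(1-F)$. For $M=1$ this is Werner's exact bound $F\le(N+1)/(N+d)$.

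For larger $l$, the norm of $L_{K,a}$ is still at least $K$, whereas we need a bound of order $K/l$. The large eigenvalues, however, come from tensors that are symmetric in many positions. Such tensors carry little of the weight of $\rho^{\otimes K}$, and we choose $W$ to remove them.

**Lemma 3 (Cutoff).** *For every integer $m\ge1$, there is a projector $W$ on $(\mathbb C^d)^{\otimes K}$ that commutes with all $E_{xy}$ and satisfies*

1. $\operatorname{Tr}[(I-W)\rho^{\otimes K}]\le2^{\,6K/l+l-m-2}$,
2. $WL_{K,a}\le(m+l-1)\,Q_a$ *for every $a$.*

*Proof.* See Sec. S1 A of the Supplemental Material. ∎

These lemmas give the lower bound.

**Theorem 2 (Lower bound).** *Let $1\le l\le d/2$ and $0<\varepsilon\le1/16$. If a channel satisfies Eq. (1) for every normalized rank-$l$ projector, then*

$$
N\ge\frac{7-96\varepsilon}{48}\cdot\frac{Ml(d-l)}{\varepsilon}.
$$

*Proof.* Take $\mathcal T$ from Lemma 1 and put $\sigma=\mathcal T(\rho^{\otimes N})$. Take $W$ from Lemma 3 with $m=\lceil6K/l\rceil+l+2$, so that $\operatorname{Tr}[(I-W)\rho^{\otimes K}]\le1/16$. Summing Lemma 2 over $a$, and using Lemma 3 and Eq. (3), we obtain

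$$
M(d-l)\operatorname{Tr}(W\Pi_K\,\sigma)\le(m+l-1)\operatorname{Tr}[(I-\Pi_K)\,\sigma]. \tag{8}
$$

Both traces are controlled by the fidelity. By Uhlmann's theorem [14], $\sigma$ and $\rho^{\otimes K}$ have purifications $u$ and $u_0$ with $u=\sqrt F\,u_0+e$ and $\|e\|^2=1-F\le\varepsilon$. For any projector $Z$, the triangle inequality then gives

$$
\sqrt{\operatorname{Tr}(Z\sigma)}\le\sqrt{\operatorname{Tr}(Z\rho^{\otimes K})}+\sqrt\varepsilon .
$$

The choices $Z=I-\Pi_K$ and $Z=I-W\Pi_K$ yield

$$
\operatorname{Tr}[(I-\Pi_K)\,\sigma]\le\varepsilon,
\qquad
\operatorname{Tr}(W\Pi_K\,\sigma)\ge1-\big(\tfrac14+\sqrt\varepsilon\big)^2\ge\tfrac78-2\varepsilon .
$$

Finally, $1\le l\le d-l$ implies

$$
l(m+l-1)\le6N+6M+2l^2+2l\le6N+10Ml(d-l).
$$

Multiplying Eq. (8) by $l$ and inserting these bounds, we find

$$
\big(\tfrac78-2\varepsilon\big)Ml(d-l)\le\varepsilon\,\big(6N+10Ml(d-l)\big),
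$$

which rearranges to the claim. ∎

To obtain the lower bound of Theorem 1, take $l=\min\{r,\lfloor d/2\rfloor\}$. If $l=r$, then $l(d-l)\ge rd/2$. Otherwise, $l(d-l)=\lfloor d^2/4\rfloor\ge2d^2/9$. In both cases $l(d-l)\ge2rd/9$, as required.

*Upper bound—* The matching cloner is the one in Refs. [6, 9, 10], and we claim no novelty for it. It purifies the input at random, clones the purification, and discards the purifying systems. In this section, $\rho$ is any state of rank at most $r$.

**Lemma 4 (Random purification [7, 8]).** *There is a channel $\Phi$ from $(\mathbb C^d)^{\otimes N}$ to the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^r)^{\otimes N}$ with the following property. For every $\rho$ of rank at most $r$, the output $\Phi(\rho^{\otimes N})$ is a mixture of states $\Psi^{\otimes N}$ in which each $\Psi$ is a purification of $\rho$.*

*Proof.* See Sec. S1 B. ∎

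**Theorem 3 (Upper bound).** *Let $\mathcal T_{\mathrm{RP}}=\operatorname{Tr}_R\circ\,\mathcal T_{\mathrm{Pure}}\circ\Phi$, where $D=rd$ and $R$ denotes the purifying systems. If $N\ge Mrd/\varepsilon$, then $\mathcal T_{\mathrm{RP}}$ satisfies Eq. (1) for all states of rank at most $r$.*

*Proof.* Put $\tau=\rho^{\otimes K}$ and $\sigma=\mathcal T_{\mathrm{RP}}(\rho^{\otimes N})$. Applying Eq. (2) to each $\Psi$ in the mixture and tracing out $R$ gives $\sigma\ge(1-\varepsilon)\tau$. Hence $\sqrt\tau\sigma\sqrt\tau\ge(1-\varepsilon)\tau^2$. The square root is operator monotone, so $F(\tau,\sigma)\ge1-\varepsilon$. ∎

This completes the proof of Theorem 1.

*Relation with earlier proofs—* The closest argument is that of Jeon, Sohn, and Oh [9]. They use a classification of symmetric channels [15] to split the cloner into maps between irreducible representations. They bound each map by an induction on $d$ in the Gelfand–Tsetlin basis, using the Clebsch–Gordan rule and Casimir eigenvalues. They then average with the O'Donnell–Wright bound on the expected first row of a random Young diagram [16].

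The ladder-operator mechanism used here is already present in the innermost step of that induction (Lemmas S9–S11 of Ref. [9]). There, a commutator produces the factor $M$, and a Casimir computation gives the counterpart of part 2 of Lemma 3. Our simplification comes from two changes.

First, Eq. (7) applies the commutator to the channel itself, and the exclusive events $Q_a$ supply the factor $d-l$. This removes the classification, the decomposition into sectors, and the induction. Second, we place the cutoff on the output, where the fidelity assumption controls it directly. We therefore never relate an input sector to an output sector, and a crude dimension count replaces the bound of Ref. [16].

Fanizza *et al.* [10] take another route. They bound a partially transposed integral over projectors for each pair of Young diagrams. That bound follows from a separability statement, which they prove by induction on $r$ and $d$ with the branching rule. None of these steps is needed here.

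The longer proofs do give some additional information. Both bound the overlap $\operatorname{Tr}(\Pi_K\sigma)$ without any further assumption on the output, and Ref. [10] obtains a better constant.

Our remaining ingredients are classical. Lemma 2 is an analogue of Caves's derivation of amplifier noise from commutation relations [17]. The count in Lemma 3 is a linear-algebra version of the first-moment bound for longest increasing subsequences [18, 19]. The eigenvalue estimate uses the standard device of a highest-weight vector [20], which we construct explicitly.

*Conclusion—* The lower bound $N=\Omega(Mrd/\varepsilon)$ comes from evaluating one identity, Eq. (7), on the input and on the output of a cloner. The difference in the number of copies gives the factor $M$, the exclusive errors give $d-l$, and the cutoff gives $l$. The argument never uses complete positivity, so it applies to all positive trace-preserving maps. It does not determine the exact optimal fidelity at finite $N$.

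## References

[1] W. K. Wootters and W. H. Zurek, A single quantum cannot be cloned, Nature **299**, 802 (1982).

[2] D. Dieks, Communication by EPR devices, Phys. Lett. A **92**, 271 (1982).

[3] V. Bužek and M. Hillery, Quantum copying: Beyond the no-cloning theorem, Phys. Rev. A **54**, 1844 (1996).

[4] R. F. Werner, Optimal cloning of pure states, Phys. Rev. A **58**, 1827 (1998).

[5] V. Scarani, S. Iblisdir, N. Gisin, and A. Acín, Quantum cloning, Rev. Mod. Phys. **77**, 1225 (2005).

[6] Z. Li, E. Theil, A. W. Harrow, and I. Chuang, An exponential sample-complexity advantage for coherent quantum inference, arXiv:2605.21457 (2026).

[7] E. Tang, J. Wright, and M. Zhandry, Conjugate queries can help, arXiv:2510.07622 (2025).

[8] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, Mixed state tomography reduces to pure state tomography, arXiv:2511.15806 (2025).

[9] S. Jeon, V. Sohn, and C. Oh, Optimal copy complexity of quantum state cloning, arXiv:2608.24484 (2026).

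[10] M. Fanizza, D. Grinko, T. Scharnhorst, and J. Spilecki, Optimal cloning of mixed states, arXiv:2608.27298 (2026).

[11] J. Fei and J. Wang, Asymptotically optimal mixed-state cloning, arXiv:2609.35986 (2026).

[12] A. W. Harrow, The church of the symmetric subspace, arXiv:1308.6595 (2013).

[13] T. Scharnhorst, J. Spilecki, and J. Wright, Optimal lower bounds for quantum state tomography, arXiv:2510.07699 (2025).

[14] R. Jozsa, Fidelity for mixed quantum states, J. Mod. Opt. **41**, 2315 (1994).

[15] L. Mančinska and E. Theil, Classification and implementation of unitary-equivariant and permutation-invariant quantum channels, arXiv:2510.08154 (2025).

[16] R. O'Donnell and J. Wright, Efficient quantum tomography, arXiv:1508.01907 (2015).

[17] C. M. Caves, Quantum limits on noise in linear amplifiers, Phys. Rev. D **26**, 1817 (1982).

[18] J. M. Hammersley, A few seedlings of research, in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, p. 345 (1972).

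[19] R. O'Donnell and J. Wright, Quantum spectrum testing, arXiv:1501.05028 (2015).

[20] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009).

[21] F. Girardi, F. A. Mele, and L. Lami, Random purification channel made simple, arXiv:2511.23451 (2025).

[22] M. Walter and F. Witteveen, A random purification channel for arbitrary symmetries with applications to fermions and bosons, arXiv:2512.15690 (2025).

---

# Supplemental Material

## S1. Proof of technical lemmas

### A. Proof of Lemma 3

For a set $J$ of positions, let $S_J$ be the projector that symmetrizes the tensor factors in $J$. Define

$$
B=\sum_{J\subseteq\{1,\dots,K\},\ |J|=m+1}S_J ,
$$

and let $W$ project onto $\ker B=\bigcap_J\ker S_J$. If $m\ge K$, then $B=0$ and $W=I$. The operator $B$ is a linear combination of permutations, so $B$ and $W$ commute with $\Pi_K$ and with every $E_{xy}$.

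*Part 1.* The projector $(I-W)\Pi_K$ has the same rank as $B\Pi_K=\sum_JS_J\Pi_K$. Each term $S_J\Pi_K$ has rank $\binom{l+m}{m+1}l^{K-m-1}$. Since rank is subadditive and $\rho^{\otimes K}=l^{-K}\Pi_K$,

$$
\operatorname{Tr}[(I-W)\rho^{\otimes K}]\le\binom{K}{m+1}\binom{l+m}{m+1}\,l^{-(m+1)} .
$$

The binomial theorem and $e^4<2^6$ give

$$
\binom{K}{m+1}\Big(\frac4l\Big)^{m+1}\le\Big(1+\frac4l\Big)^K\le2^{6K/l},
\qquad
\binom{l+m}{m+1}\le2^{l+m}.
$$

The trace is therefore at most $2^{6K/l}\cdot2^{l+m}\cdot4^{-(m+1)}=2^{6K/l+l-m-2}$.

*Part 2.* A string in which some letter occurs more than $m$ times is fixed by some $S_J$, so it is orthogonal to the range of $W$. Since $E_{ii}$ counts occurrences of the letter $i$,

$$
E_{ii}\le m\quad\text{on the range of }W. \tag{S1}
$$

Write $L=L_{K,a}$. The operator $WL=LW$ is positive semidefinite, and its range lies in that of $Q_a$. It thus suffices to show that every eigenvalue $\kappa>0$ of $WL$ is at most $m+l-1$. Let $V$ be the corresponding eigenspace. It lies in the ranges of both $W$ and $Q_a$.

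By Eq. (4) and $[E_{ij},\Pi_K]=0$,

$$
[E_{ij},L]=-E_{aj}\Pi_KE_{ia}+E_{aj}\Pi_KE_{ia}=0,
$$

so $V$ is invariant under every $E_{ij}$. Let $v\in V$ be an eigenvector of $H=\sum_jjE_{jj}$ with the smallest eigenvalue that $H$ takes on $V$. For $i<j$, the operator $E_{ij}$ lowers the eigenvalue of $H$ by $j-i$. Hence

$$
E_{ij}v=0\qquad(i<j). \tag{S2}
$$

Put $w_j=E_{ja}v$. These vectors lie in the ranges of both $W$ and $\Pi_K$, and the eigenvalue equation reads

$$
\kappa v=\sum_jE_{aj}w_j .
$$

In particular, some $w_j$ is nonzero. Let $i$ be the least index with $w_i\ne0$. Applying $E_{ia}$ and using Eq. (5), we get

$$
\kappa w_i=\sum_jE_{ij}w_j .
$$

The terms with $j<i$ vanish by the choice of $i$. For $j>i$, Eqs. (S2) and (4) give $E_{ij}w_j=[E_{ij},E_{ja}]v=E_{ia}v=w_i$. Therefore

$$
\kappa w_i=(E_{ii}+l-i)\,w_i,
$$

and Eq. (S1) yields $\kappa\le m+l-1$. ∎

### B. Proof of Lemma 4

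The lemma is due to Refs. [7, 8], and the argument below is in the spirit of the algebraic treatments in Refs. [21, 22]. It uses Schur's commutant theorem [20]: an operator on $(\mathbb C^r)^{\otimes N}$ that commutes with $U^{\otimes N}$ for all $U\in\mathrm U(r)$ is a linear combination of permutations of the tensor factors. This theorem plays no role in the lower bound.

Let $\pi_A$ and $\pi_R$ denote the actions of a permutation $\pi$ on $A=(\mathbb C^d)^{\otimes N}$ and $R=(\mathbb C^r)^{\otimes N}$. The symmetric projector is $S=\frac1{N!}\sum_\pi\pi_A\otimes\pi_R$. Its partial trace $\omega=\operatorname{Tr}_RS$ is a positive semidefinite linear combination of the $\pi_A$. Let $\Omega$ project onto the support of $\omega$, so that $(\Omega\otimes I)S=S$. With inverses taken on this support, define

$$
\Phi(X)=S\big(\omega^{-1/2}X\omega^{-1/2}\otimes I\big)S+\operatorname{Tr}[(I-\Omega)X]\,\frac{S}{\operatorname{Tr}S}.
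$$

Both terms are completely positive, and the first has trace $\operatorname{Tr}(\Omega X)$. Thus $\Phi$ is a channel into the symmetric subspace.

Fix a purification $\Psi$ of $\rho$ on $\mathbb C^d\otimes\mathbb C^r$, and set

$$
\eta=\int_{\mathrm U(r)}\big[(I\otimes U)\Psi(I\otimes U^\dagger)\big]^{\otimes N}dU .
$$

This is a mixture of the required form, and we show that $\Phi(\rho^{\otimes N})=\eta$.

Since $\eta$ commutes with every $I\otimes U^{\otimes N}$, we can write $\eta=\sum_\pi Y_\pi\otimes\pi_R$. The identities $\eta=\eta S$ and $(I\otimes\pi_R)S=(\pi_A^{-1}\otimes I)S$ then give

$$
\eta=(Y\otimes I)S \tag{S3}
$$

for some operator $Y$ on $A$. Conjugation by $\pi_A\otimes\pi_R$ fixes both $\eta$ and $S$. After averaging over these conjugations, we may assume that $Y$ commutes with every $\pi_A$, and hence with $\omega$.

Tracing out $R$ in Eq. (S3) gives $\rho^{\otimes N}=Y\omega$. Consequently, $(I-\Omega)\rho^{\otimes N}=0$ and $\omega^{-1/2}\rho^{\otimes N}\omega^{-1/2}=Y\Omega$. We conclude that

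$$
\Phi(\rho^{\otimes N})=S(Y\Omega\otimes I)S=S(Y\otimes I)S=S\eta=\eta. \qquad∎
$$
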